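# Grounding Under Uncertainty

Claude

*Autonomous unpublished manuscript*

## 1 Grounding

An agent who hears a sentence can seldom tell exactly what was meant. The situation suggests several meanings, and sometimes the right one is not among them. How much harder does this make it to find the meanings of the morphemes? The question has been studied by simulation (Siskind, 1996) and in probabilistic models of word learning (Blythe et al., 2016). The main theorem of (Kobele et al., 2003) treats the ideal case, in which each sentence comes with its meaning and nothing else: whatever the set of sentences, compositional maps into multi-sets are identifiable in the limit. That paper raises referential uncertainty as a further problem, and gives no bound on the errors made before convergence. Here we prove an identification theorem for uncertain and noisy data, and determine its cost. Suppose there are $n\ge3$ morphemes, at most $k$ candidate meanings per utterance, and at most $e$ utterances whose true meaning is not a candidate. Then the best deterministic learner makes $\Theta(k(n\ln(k+1)+e))$ errors in the worst case. As $n$ and $k$ grow, we find the exact leading constant at every level of noise.

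The closest quantitative work belongs to online learning. We count errors as in the set-valued feedback model of (Raman et al., 2023). Our learner uses weighted voting (Littlestone and Warmuth, 1994) among hypotheses which split when the data are inconclusive, a technique taken from (Auer and Long, 1999; Long, 2020). For learners told only whether they were right, a lower bound asymptotic to $nk\ln k$ is known for linear functions over a field with $k$ elements (Long, 2020; Geneson, 2021). That argument depends on modular arithmetic, which keeps the number of possible answers at $k$, whereas sums of multi-sets grow with the sentence. Our main technical contribution is a sharp lower bound for ordinary addition which also covers noise. It gives the leading constant for yes/no feedback with lies as well (§4).

## 2 Learning Grounding from Scenes

Let $\Sigma$ be a set of $n$ morphemes and $M$ a finite nonempty set of sememes. A *meaning* is a multi-set of sememes, viewed as a vector in $\mathbb N^M$. A *map* $\mu:\Sigma\to\mathbb N^M$ extends to sentences by addition, so $\mu(s)$ depends linearly on the vector $c(s)\in\mathbb N^\Sigma$ which counts the morphemes of $s$. The *rank* of $S\subseteq\Sigma^*$ is the dimension of the rational span of its count vectors, and is at most $n$. Maps which agree on $S$ are *$S$-equivalent*. When only one sememe is in use, we write meanings as numbers.

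A *datum* is a pair $\langle s,C\rangle$, where the *scene* $C$ is a finite nonempty set of meanings. A map $\nu$ *misses* this datum if $\nu(s)\notin C$. A *$(k,e)$-text* for $\langle S,\mu\rangle$ is an infinite sequence of data whose sentences are exactly those of $S$, whose scenes have at most $k$ members, and on which $\mu$ misses at most $e$ times. The texts of (Kobele et al., 2003) are the $(1,0)$-texts.

The *best maps* for a text are those with the fewest misses. No learner can rule out a best map $\nu$, since the text is also a $(k,e)$-text for $\langle S,\nu\rangle$. A text is *decisive* if its best maps are exactly those $S$-equivalent to $\mu$. This holds, for instance, if every wrong meaning of every sentence is absent from more than $e$ of that sentence's scenes. In particular, every $(1,0)$-text is decisive.

Learners are deterministic. After each datum a learner conjectures a finite description of a set of maps, and it *converges* if this description eventually stops changing (Gold, 1967). It must also *guess* a meaning for each sentence before seeing the scene. A guess outside the scene is an *error*. Our question is: *how few errors can a learner make on its way to the best maps?*

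Even without noise, it is not enough to discard refuted maps and guess with an arbitrary survivor.

**Example 1** Present each set of $k$ distinct morphemes as a sentence, with scene $\{0,\dots,k-1\}$. The zero map misses nothing. At each step, the map which is $1$ on the current morphemes and $0$ elsewhere has missed nothing so far, and it guesses $k$. Elimination alone thus permits $\binom nk$ errors.

We therefore weight the hypotheses. A *record* $R$ is a set of sentence-meaning pairs with linearly independent count vectors, and $[R]$ is the set of maps which agree with it. Emptiness of $[R]$ is decidable by a finite search, since the meanings in $R$ bound those of the morphemes occurring in $R$. We say that $R$ *determines* $s$ if $c(s)$ lies in the span of its count vectors. All maps in $[R]$ then give $s$ the same meaning, written $R(s)$.

The lexicon is a list of *entries* $\langle R,j,v\rangle$, each with a *tally* $j$ and a *weight* $v$. Initially its only entry is $\langle\emptyset,0,1\rangle$. The algorithm has one parameter, a rational $\beta\in[0,1)$, and is not told $S$, $k$ or $e$. Throughout, $\theta=1-\beta$.

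**Algorithm 1** On input $\langle s,C\rangle$

1. Before reading $C$, let each entry whose record determines $s$ vote with its weight for $R(s)$. Guess a meaning with the greatest vote, breaking ties by a fixed rule.
2. Keep each entry for which $R$ determines $s$ and $R(s)\in C$. Replace every other entry $\langle R,j,v\rangle$ by
   - the entry $\langle R,j+1,\beta v\rangle$, and
   - if $R$ does not determine $s$, also the entries $\langle R\cup\{\langle s,m\rangle\},\,j,\,\theta v/(|C|+1)\rangle$ for $m\in C$.
3. Discard entries with weight $0$ or with $[R]=\emptyset$.
4. Conjecture the set of records of least tally, standing for the union of their sets $[R]$.

**Example 2** Let $\beta=0$. The datum $\langle w_1w_2,\{1,3\}\rangle$ creates two entries of weight $1/3$. The datum $\langle w_1w_1,\{2,4\}\rangle$ then leaves three entries of weight $1/9$, which give $(w_1,w_2)$ the values $(1,0)$, $(1,2)$ and $(2,1)$. If the next sentence is $w_1$, the guess is $1$. The scene $\{0,2\}$ makes this an error, and leaves only $(2,1)$.

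In the following theorem $\beta=0$ is allowed only when $e=0$, in which case we read $\beta^e=1$ and $e\ln(1/\beta)=0$.

**Theorem 1** Let $S\subseteq\Sigma^*$ have rank $\rho$. On every $(k,e)$-text for $\langle S,\mu\rangle$, Algorithm 1 converges to the set of best maps, and makes at most

$$\frac{k+1}{1-\beta}\left(\rho\ln\frac{k+1}{1-\beta}+e\ln\frac1\beta\right)\tag{1}$$

errors. In particular, it identifies $\mu$ up to $S$-equivalence on every decisive text.

**Proof:** Two properties hold initially and are preserved by each update.

(a) For every entry $\langle R,j,v\rangle$, each map in $[R]$ has at most $j$ misses so far.

(b) If $\nu$ has exactly $j$ misses so far (with $j=0$ if $\beta=0$), there is an entry $\langle R,j,v\rangle$ with $\nu\in[R]$ and $v\ge(\theta/(k+1))^{|R|}\beta^j$.

For (a), the tally stays fixed only when all maps of the resulting record fit the new datum. For (b), if the entry for $\nu$ is replaced, follow $\langle R,j+1,\beta v\rangle$ when $\nu$ misses the datum, and the extension by $\langle s,\nu(s)\rangle$ when it does not.

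The entries which ever occur form a finitely branching tree, the children of an entry being its replacements. An entry has depth $|R|+j$, and $|R|\le\rho$. So only finitely many entries of tally at most $e$ ever occur, and after some point none is created or replaced. The maps of the remaining such entries miss no later datum.

Let $e^*\le e$ be the number of misses of a best map. By (a), each of these entries has tally at least $e^*$, and those of tally $e^*$ contain only best maps. By (b), every best map belongs to an entry of tally at most $e^*$. This proves convergence to the best maps.

It remains to count errors. The total weight never increases. An entry which does not determine $s$ passes on at most the fraction

$$\beta+\frac{|C|\theta}{|C|+1}=1-\frac{\theta}{|C|+1}$$

of its weight. On an error, the guess lies outside $C$ and has at least as large a vote as each member of $C$. Hence at least $1/(|C|+1)$ of the voting weight is multiplied by $\beta$. Each error therefore multiplies the total weight by at most $1-\theta/(k+1)$. Applying (b) to $\mu$, after $N$ errors we have

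$$\left(\frac\theta{k+1}\right)^{\rho}\beta^e\le\left(1-\frac\theta{k+1}\right)^N,\tag{2}$$

and (1) follows by taking logarithms. □

The case $k=1$, $e=\beta=0$ recovers the theorem of (Kobele et al., 2003), and (2) then gives the familiar bound of $\rho$ errors for linear functions.

## 3 Delaying Grounding

We now show that no learner does substantially better. One sememe suffices. For $k\ge2$, a *denial* consists of presenting a sentence, hearing the guess $g$, and showing the scene $\{0,\dots,k-1\}\setminus\{g\}$. Every denial is an error. A map which gives the sentence a value below $k$ misses the denial exactly when that value is $g$.

If a morpheme $w$ is presented alone, $k$ denials can refute all its values. To prolong this, we surround $w$ with *key morphemes* $z_1,\dots,z_d$, whose meanings are also unknown. The learner then cannot tell which value of $w$ a guess refutes, and refutes the same values repeatedly.

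Fix $d\ge2$ and let $k$ be large. By Bertrand's postulate, choose a prime $q$ between $k^{1-1/d}/\ln^2k$ and twice that number. Put

$$H=\lceil k^{1/d}\ln k\rceil,\qquad A=\{0,\dots,H-1\}^d,\qquad K=k-dHq=(1-o(1))k.$$

The *keys* are the $q$ integer vectors

$$Y_0=\{(i,\ i^2\bmod q,\ \dots,\ i^d\bmod q):0\le i<q\}.$$

This way of putting lattice points in general position goes back to Erdős (see Roth, 1951). A *point* $u=(x,y)$, with $x\in\{0,\dots,K-1\}$ and $y\in Y_0$, assigns $x$ to $w$ and $y_i$ to $z_i$. For $a\in A$, it gives the sentence $s_a=wz_1^{a_1}\cdots z_d^{a_d}$ the value

$$\ell_a(u)=x+a\cdot y\in\{0,\dots,k-1\}.$$

We need two facts about these values.

**(F1)** *If $a\ne b$, a level set of $\ell_a$ and a level set of $\ell_b$ share at most $d$ points.* The keys of shared points satisfy an equation $(a-b)\cdot y=\text{constant}$. If it has a solution, divide it by the greatest common divisor of the coordinates of $a-b$. Modulo $q$, it becomes a nonconstant polynomial equation in $i$ of degree at most $d$. So at most $d$ keys occur, and each determines $x$.

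**(F2)** *Distinct points have the same value for at most a fraction $1/H$ of the $a\in A$.* If their keys agree, their values never do. If their keys differ in coordinate $i$, fixing the other coordinates of $a$ leaves at most one possible $a_i$.

Let $I(\beta)=1-\beta+\beta\ln\beta$, with $I(0)=1$. This function is continuous, and decreases strictly from $1$ to $0$ on $[0,1]$.

**Lemma 1** Fix $d\ge2$, a real $\beta\in[0,1)$, and $0<\lambda<\lambda'$ with $\lambda'I(\beta)<1-1/d$. There is $\delta>0$ such that the following holds for all large $k$. Take any learner, after any finite history, and any $Y\subseteq Y_0$ with $|Y|\ge q/\ln k$. Then there is a sequence of $T=\lfloor\lambda k\ln k\rfloor$ denials, using sentences $s_a$, such that for at least $\delta|Y|$ keys $y\in Y$, some point $(x,y)$ misses at most $\beta\lambda'\ln k$ of them.

The proof follows martingale weights which are frozen when they grow too large. This device is borrowed from Johansson's method for colouring triangle-free graphs (see Molloy and Reed, 2002).

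**Proof:** Let $U$ be the set of the $K|Y|$ points with keys in $Y$, and put

$$\lambda''=\frac{\lambda+\lambda'}2,\qquad \Lambda=\lambda''\ln k,\qquad \eta=\frac1{\ln^2k},\qquad B=k^{\lambda'I(\beta)}.$$

For some fixed $\varepsilon>0$ and all large $k$, we have $|Y|/B\ge k^\varepsilon$. All estimates below are uniform in the learner, its history, and $Y$.

*Step 1: Weights.* Choose $a_1,\dots,a_T$ independently and uniformly from $A$, and use $s_{a_t}$ in the $t$-th denial. Let $G_t(a)$ be the set of points of $U$ which would miss that denial if $a_t=a$. It is empty or a level set of $\ell_a$ in $U$. Since the learner is deterministic, it is fixed by the *past* $a_1,\dots,a_{t-1}$. Let $\pi_t(u)$ be the fraction of $a\in A$ for which $u\in G_t(a)$.

Start with $h_0(u)=0$ and $W_0(u)=1$. Call $u$ *active* at step $t$ if it was active at all earlier steps and

$$\pi_t(u)\le\eta,\qquad h_{t-1}(u)<\Lambda,\qquad W_{t-1}(u)\le B.\tag{3}$$

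For active $u$, let $p_t(u)=\pi_t(u)$, and let $\xi_t(u)$ be the indicator of $u\in G_t(a_t)$. For inactive $u$, let both be $0$. Omitting the argument $u$, define

$$h_t=\sum_{i\le t}p_i,\qquad N_t=\sum_{i\le t}\xi_i,\qquad W_t=\prod_{i\le t}\frac{1-\theta\xi_i}{1-\theta p_i}.$$

Activity is fixed by the past, and the conditional mean of $\xi_t$ is $p_t$. So each $W_t(u)$ is a martingale with mean $1$. By (3), we always have $0\le W_t\le2B$ and $h_t\le\Lambda+1$. For a set $F$ of points, write $W_t(F)=\sum_{u\in F}W_t(u)$.

*Step 2: No level set becomes heavy.* A *fibre* is the set of the $K$ points of $U$ with a given key. We claim that, except with probability at most $\exp(-k^{\varepsilon/2})$, for all $t\le T$,

$$W_t(F)\le\begin{cases}(1+o(1))|Y|&\text{for every level set }F\subseteq U\text{ of any }\ell_b,\\(1+o(1))K&\text{for every fibre }F.\end{cases}\tag{4}$$

Discount the weights slightly, by putting $V_t=W_t\prod_{i\le t}(1-\eta p_i)$. Since $\eta(\Lambda+1)=o(1)$, we have $(1-o(1))W_t\le V_t\le W_t$. Direct calculation gives

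$$V_t-V_{t-1}=-\eta p_tV_{t-1}+\gamma_t(p_t-\xi_t),\qquad \gamma_t=\frac{\theta(1-\eta p_t)}{1-\theta p_t}V_{t-1}\le2V_{t-1}.$$

Consequently

$$V_t-V_{t-1}\le(1-\eta/2)\gamma_tp_t-\gamma_t\xi_t.\tag{5}$$

Fix a fibre or level set $F$. Let $D_t(a)$ be the sum of $\gamma_t(u)$ over the active points of $F\cap G_t(a)$, with one exception: if $F$ is a level set of $\ell_b$, put $D_t(b)=0$. The sum thus omitted is at most $2V_{t-1}(F)$. By (F1), and because a fibre meets a level set at most once, $0\le D_t(a)\le2dB$ for every $a$. Let $\bar D_t$ be the average of $D_t$ over $A$. Summing (5) over $F$ gives

$$V_t(F)-V_{t-1}(F)\le Z_t+\frac{2V_{t-1}(F)}{|A|},\qquad Z_t=(1-\eta/2)\bar D_t-D_t(a_t).$$

Put $\sigma=\eta/(2dB)$. For $0\le\zeta\le\eta$ we have $\exp(-\zeta)\le1-(1-\eta/2)\zeta$. Taking $\zeta=\sigma D_t(a_t)$, we obtain

$$\mathbb E[\exp(-\sigma D_t(a_t))\mid\text{past}]\le\exp\bigl(-(1-\eta/2)\sigma\bar D_t\bigr).$$

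Thus $\mathbb E[\exp(\sigma Z_t)\mid\text{past}]\le1$, and Markov's inequality yields

$$\Pr\bigl(Z_1+\dots+Z_t>\eta|Y|\bigr)\le\exp\left(-\frac{\eta^2|Y|}{2dB}\right).$$

The number of choices of $t$ and $F$ is polynomial in $k$. So, except with probability at most $\exp(-k^{\varepsilon/2})$, all of them satisfy

$$V_t(F)\le|F|+\eta|Y|+\frac2{|A|}\sum_{i<t}V_i(F).$$

Induction now gives $V_t(F)\le(|F|+\eta|Y|)(1+2/|A|)^t$. As $|A|\ge k\ln^2k$, we have $T/|A|=o(1)$. Level sets have at most $|Y|$ points, and fibres have $K\ge|Y|$ points, so (4) follows. Since all weights are polynomially bounded, the exceptional event contributes $o(1)$ to the expectations below.

*Step 3: Following a point chosen by weight.* Define a probability distribution

$$Q(u,a_1,\dots,a_T)=\frac{W_T(u)}{|U|\,|A|^T}.$$

By the martingale property, its marginal on $(u,a_1,\dots,a_t)$ is $W_t(u)/(|U||A|^t)$. We examine the three conditions of (3) under $Q$.

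First, at any step fewer than $L=\lceil2/\eta\rceil$ points have $\pi_t(u)>\eta$. Otherwise, apply inclusion-exclusion to the sets $\{a:u\in G_t(a)\}$ for $L$ such points. By (F2) this gives $1\ge L\eta-L^2/(2H)\ge2-o(1)$, a contradiction. Hence

$$Q\bigl(\pi_t(u)>\eta\text{ for some }t\bigr)\le\frac{2BLT}{K|Y|}=o(1).$$

Second, by (4),

$$\mathbb E_Q[h_T]=\frac1{|U|}\sum_t\mathbb E\sum_uW_{t-1}(u)p_t(u)\le\frac1{|U||A|}\sum_t\sum_{a\in A}\mathbb E\,W_{t-1}(G_t(a))\le(1+o(1))\frac TK.$$

Markov's inequality gives $Q(h_T\ge\Lambda)\le\lambda/\lambda''+o(1)$.

Third, given $u$ and the past, the $Q$-probability that $\xi_t=1$ is

$$\tilde p_t=\frac{\beta p_t}{1-\theta p_t}.$$

Here $\tilde p_t\le p_t$ and $|\tilde p_t-\beta p_t|\le2\eta p_t$. So $N_t-\sum_{i\le t}\tilde p_i$ is a $Q$-martingale of variance at most $\Lambda+1$, and $\sum_{i\le t}\tilde p_i=\beta h_t+o(1)$. By Doob's maximal inequality, with $Q$-probability $1-o(1)$,

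$$|N_t-\beta h_t|\le(\ln k)^{2/3}\quad\text{for all }t\le T.\tag{6}$$

If $\beta=0$, then $N_t=0$ with $Q$-probability $1$, and we read $N_t\ln\beta$ as $0$. On the event (6), for all $t\le T$,

$$\ln W_t=N_t\ln\beta-\sum_{i\le t}\ln(1-\theta p_i)=I(\beta)h_t+o(\ln k)\le(\lambda''I(\beta)+o(1))\ln k<\ln B.$$

Combining the three estimates, with $Q$-probability at least $1-\lambda/\lambda''-o(1)$ the point $u$ is active throughout and satisfies (6). Its number of misses is then $N_T$. For large $k$ this is at most $\beta\lambda'\ln k$: it is $0$ if $\beta=0$, and at most $\beta(\Lambda+1)+(\ln k)^{2/3}$ otherwise.

*Step 4: Counting keys.* Call a point *good* if it misses at most $\beta\lambda'\ln k$ of the denials. Step 3 says that

$$\mathbb E\sum_{u\text{ good}}W_T(u)\ge\bigl(1-\lambda/\lambda''-o(1)\bigr)K|Y|.$$

By the bound on fibres in (4), the expected number of keys with a good point is at least $(1-\lambda/\lambda''-o(1))|Y|$. Some sequence $a_1,\dots,a_T$ does at least as well as this expectation. Take $\delta=(1-\lambda/\lambda'')/2$. □

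Let $\mathrm{opt}(n,k,e)$ be the least $N$ such that some learner makes at most $N$ errors on every $(k,e)$-text over $n$ morphemes. The learner may know $k$ and $e$, and need not be computable or converge. Because a constant fraction of the keys survives Lemma 1, the same key morphemes can be used repeatedly.

**Lemma 2** Fix $d,\beta,\lambda,\lambda'$ as in Lemma 1, and an integer $r\ge1$. For all large $k$, all $n$, and all $e\ge n\beta\lambda'\ln k$,

$$\mathrm{opt}(n,k,e)\ge\left\lfloor\frac n{d+r}\right\rfloor r\,\lfloor\lambda k\ln k\rfloor.\tag{7}$$

Moreover, $\mathrm{opt}(n,k,e)\ge\max\{n,(k+1)e\}$ for all $n,k\ge1$ and $e\ge0$. Each of these bounds can be forced with a decisive text for $S=\Sigma^*$.

**Proof:** Form $\lfloor n/(d+r)\rfloor$ disjoint blocks, each with $d$ key morphemes and $r$ others, and treat the blocks in succession. Within a block, start with $Y=Y_0$ and apply Lemma 1 to each of the $r$ other morphemes, each time retaining only the keys with a good point. This is legitimate once $\delta^r\ge1/\ln k$. At the end, choose a remaining key, and for each of the $r$ morphemes a value which is good with that key. Give unused morphemes the value $0$. The resulting map $\mu$ has at most $n\beta\lambda'\ln k\le e$ misses, and every denial was an error. This gives (7).

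To force $n$ errors, present each morpheme alone, with a scene $\{0\}$ or $\{1\}$ that excludes the guess. To force $(k+1)e$ errors, present one morpheme that many times. Each time, form the scene by deleting one element of $\{0,\dots,k\}$, choosing the guess whenever it lies in this set. Some value is deleted at most $e$ times, and we take it as the meaning.

In each case, continue with the data $\langle s,\{\mu(s)\}\rangle$, presenting every $s\in\Sigma^*$ infinitely often. The result is a decisive $(k,e)$-text. □

To state the main result we need one function. The map $\beta\mapsto\beta/I(\beta)$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$. For $f\ge0$, let $\beta_f$ be the preimage of $f$, and put $\varphi(f)=1/I(\beta_f)$. Then $\varphi$ is continuous and $\varphi(0)=1$. For $f>0$, the number $\varphi(f)$ is the root greater than $f$ of

$$\varphi-f-f\ln(\varphi/f)=1.$$

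Also $\varphi(f)/f=1/\beta_f$, which tends to $1$ as $f\to\infty$.

**Theorem 2** As $\min(n,k)\to\infty$, uniformly in $e\ge0$,

$$\mathrm{opt}(n,k,e)=(1+o(1))\;\varphi\!\left(\frac e{n\ln k}\right)nk\ln k,\tag{8}$$

and Algorithm 1 attains this with a suitable $\beta$. For all $n\ge3$, $k\ge1$ and $e\ge0$, with absolute implied constants,

$$\mathrm{opt}(n,k,e)=\Theta\bigl(k(n\ln(k+1)+e)\bigr),\tag{9}$$

and Algorithm 1 attains this with $\beta=1/2$.

**Proof:** The upper bound in (9) is Theorem 1. For the lower bound, take $d=2$, $r=1$, $\beta=0$, $\lambda=1/4$ and $\lambda'=1/3$ in Lemma 2. This forces $\lfloor n/3\rfloor\lfloor(k\ln k)/4\rfloor$ errors once $k$ exceeds an absolute constant. For smaller $k$, use the bound $n$. Together with the bound $(k+1)e$, this proves (9).

For (8), by passing to subsequences it suffices to consider triples with $n,k\to\infty$ and $e/(n\ln k)\to f\in[0,\infty]$.

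Suppose first that $f$ is finite. For each fixed rational $\beta\in(0,1)$, the bound (1) with $\rho=n$, divided by $nk\ln k$, tends to

$$\frac{1+f\ln(1/\beta)}{1-\beta}.$$

As $\beta\to\beta_f$, this tends to $\varphi(f)$. That is immediate for $f=0$, and follows by substituting $f=\beta_f/I(\beta_f)$ otherwise.

For the lower bound, fix $d\ge4$ and apply Lemma 2 with

$$\beta=\beta_f,\qquad\lambda=(1-3/d)\varphi(f),\qquad\lambda'=(1-2/d)\varphi(f),\qquad r=d^2.$$

Its hypotheses hold, since $\lambda'I(\beta)=1-2/d$, and eventually $n\beta\lambda'\ln k=(1-2/d)fn\ln k\le e$. Hence

$$\liminf\frac{\mathrm{opt}(n,k,e)}{nk\ln k}\ge\frac d{d+1}\left(1-\frac3d\right)\varphi(f).$$

Letting $d\to\infty$ settles this case.

If $f=\infty$, the right side of (8) is asymptotic to $ke$. Lemma 2 gives the lower bound. The bound (1), divided by $ke$, tends to $\ln(1/\beta)/(1-\beta)$, which tends to $1$ as $\beta\to1$. □

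Thus $o(n\ln k)$ noisy utterances leave the leading term $nk\ln k$ unchanged. With $e\sim n\ln k$ the cost is multiplied by $\varphi(1)\approx3.146$, and for much larger $e$ it is asymptotic to $ke$.

## 4 Extending the Bounds

A denial tells the learner only that its guess was rejected, so §3 also applies to learning from yes/no feedback. Consider a class of functions with $k$ possible labels which can be learned with at most $n$ mistakes when the true label is always revealed. Now let the learner hear only "yes" or "no", with up to $e$ of the answers false. Let $b(n,k,e)$ be the optimal deterministic mistake bound, maximized over such classes.

The bounds $O(k(n+e)\ln k)$ and $\Omega(k(n\ln k+e))$ appear in (Geneson and Tang, 2024; Filmus et al., 2024), and the gap in order of growth is closed in (Geneson et al., 2025). We know of no earlier determination of the leading constant when $e$ and $n\ln k$ are comparable.

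**Corollary 1** Formula (8) also holds for $b(n,k,e)$.

**Proof:** We count "no" answers. Their number differs from that of wrong predictions by at most $e$, which is negligible because the main term of (8) is at least $ke$.

For the lower bound, restrict the maps assembled from points in Lemma 2 to the sentences $s_a$ available there. This class has labels in $\{0,\dots,k-1\}$, and by (2) it can be learned with $n$ mistakes when labels are revealed. Denials are "no" answers and misses are lies, so (7) applies. The $k$ constant functions give the bound $ke$, since among $ke$ predictions some label occurs at most $e$ times.

For the upper bound we use weighted copies of an $n$-mistake learner, as in (Auer and Long, 1999), starting from one copy of weight $1$. Fix $\beta\in(0,1)$ and put $\alpha=\theta/(k\ln k)$. Predict by weighted plurality, and change nothing after "yes". After "no", replace each copy which voted for the prediction by $k$ copies. One is unchanged, and has $\beta$ times the old weight. Each of the others is told one of the other labels, and has $\alpha$ times the old weight.

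Each "no" multiplies the total weight by at most $1-\theta(1-1/\ln k)/k$. Following the unchanged copy on lies and the correctly informed copy otherwise, we always find a copy of weight at least $\alpha^n\beta^e$. So the number of "no" answers is at most $1+o(1)$ times (1) with $\rho=n$. The proof of (8) now applies. □

## 5 Grounding and Limited Resources

The bound (1) does not depend on the length of the sentences, the size of their meanings, or the number of sememes. An agent running Algorithm 1 therefore has a fixed bound on its errors, in whatever order it meets its language. Its computation is less modest, since under uncertainty or noise the lexicon can grow exponentially. We have not shown that the optimal error bound can be reached in polynomial time.

Some smaller cases also remain open. For fixed $n\ge3$ and $e=0$, our bounds place the coefficient of $k\ln k$ between $\max_{2\le d<n}(n-d)(1-1/d)$ and $n$. For $n=2$ they do not settle the order of growth. Finally, the lower bounds concern deterministic learners, and, like (Kobele et al., 2003), we have assumed that each morpheme has a single meaning.
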